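# Sorting Many Copies of a Permutation by Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The branch-and-price algorithm of Caprara, Lancia and Ng for sorting an unsigned permutation $\pi$ by reversals rests on a linear programming lower bound $\lambda(\pi)$. This bound is weakened on purpose, by admitting cycles that repeat edges, in order to speed up column generation. We ask what the weakened bound measures, and show that it is exactly the limiting cost per copy of sorting many copies of $\pi$ together.

Write $k$ copies of $\pi$ in a row, each framed by $0$ and $n+1$, and regard equal letters as interchangeable. Let $d_k(\pi)$ be the number of reversals needed to reach $k$ framed copies of the identity. We prove that $k\lambda(\pi)\le d_k(\pi)\le (k+12)\lambda(\pi)$ for all $\pi$ and $k$. Thus $\lim_k d_k(\pi)/k$ is computable in polynomial time, although we show that computing $d_k(\pi)$ is NP-hard for every fixed $k$. It also follows that the bound defines a metric on permutations.

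We further prove that the worst-case ratio between the reversal distance and $\lambda$ is exactly $3/2$. For any two words with the same letter counts, we show that the limiting reversal distance per copy is rational and computable in polynomial time.

**Key words:** sorting by reversals, linear programming relaxation, surrogate alternating cycle, amortized distance, duplicated genomes.

**AMS subject classifications:** 68Q25, 68R10, 90C27.

## 1 Introduction

When the pricing problem of a *Linear Program* (LP) is expensive, a common remedy is to price over a larger and simpler family of columns. The added columns cannot appear in an integer solution, and the loss in the bound is accepted in exchange for speed. One does not expect the resulting number to have a meaning of its own. In this paper we exhibit a case in which it solves a natural version of the original problem exactly, while the stronger LP does not.

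Let $\pi=(\pi_1\ \dots\ \pi_n)$ be a permutation of $\{1,\dots,n\}$ and let $\iota$ be the identity. A *reversal* writes a block of consecutive letters backwards. *Sorting By Reversals* (SBR) asks for the least number $d(\pi)$ of reversals that turn $\pi$ into $\iota$. The problem models the evolution of a chromosome by inversions. It is NP-hard [7] and can be approximated within $11/8$ [4].

Caprara, Lancia and Ng [8] solve SBR by branch-and-price. They start from an LP that packs alternating cycles in the breakpoint graph. They then add *pseudo* alternating cycles, which use some edge twice, so that pricing requires only bipartite matching. We write $\lambda(\pi)$ for the lower bound on $d(\pi)$ given by this enlarged LP.

For words $u,v$ with the same letter counts, let $d(u,v)$ be the least number of reversals that turn $u$ into $v$. Let $\hat\pi$ be the word $0\,\pi_1\cdots\pi_n\,(n+1)$, and define
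$$d_k(\pi):=d(\hat\pi^{\,k},\hat\iota^{\,k}),$$
where powers denote concatenation. This is the distance between two tandem arrays whose repeats cannot be told apart. Erasing the letters $0$ and $n+1$ from a sorting sequence shows that $d_1(\pi)=d(\pi)$.

Clearly $d_k(\pi)\le k\,d(\pi)$, and the inequality can be strict. The permutation $(4\ 5\ 6\ 1\ 2\ 3)$ has distance 3. With $A=1\,2\,3$, $B=4\,5\,6$ and $Z=7\,0$, two copies of it read $0\,BAZBA\,7$. Reversing alternately the first four and the last four of the five blocks yields $0\,ABZAB\,7$ after five reversals. We ask how much can be saved in this way, and whether the cost per copy can be computed.

Our main result is that
$$k\,\lambda(\pi)\le d_k(\pi)\le (k+12)\,\lambda(\pi)\qquad\text{for all $\pi$ and all $k\ge1$.}$$
A sorting sequence within the upper bound can be found in time polynomial in $n$ and $k$. The relative error is at most $12/k$, whatever the size of the permutation. We complement this with three results.

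- The limit of $d(u^k,v^k)/k$ is rational and computable in polynomial time for all words $u,v$ with the same letter counts. Computing $d(u,v)$ is NP-hard already over two letters [10].
- We have $d(\pi)\le\frac32\lambda(\pi)$, and this is tight. So at most one third of the cost can be saved.
- Computing $d_k(\pi)$ is NP-hard for each fixed $k$.

The second result also settles the worst case of the bound used in [8]. Three relaxations lead from $d$ to $\lambda$: passing to cycle decompositions, dropping integrality, and adding pseudo cycles. The first can lose a factor $3/2$ [7, 9] and the third a factor $4/3$ [8], while the second is not analyzed in [8]. We show that the worst case of all three together equals that of the first alone.

We have not found the cost per copy considered in the literature on reversals. Work on duplicated genomes, such as that of Alekseyev and Pevzner [1] and of Tannier, Zheng and Sankoff [14], treats a fixed number of copies. The difficulty of realizing a given cycle decomposition by a labeling of the copies already arises in [1].

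The closest earlier work is in group theory. Calegari [6] proved that stable commutator length in free groups is rational and is computed by an LP. Heuer [13] proved that commutator length is NP-hard, and expressed the cyclic block-interchange distance of words as a commutator length. Together these give the block-interchange analogue of our theorem on words, and our LP for words is modeled on Calegari's assembly of surfaces from rectangles and polygons. The reading of fractional solutions as integer solutions in a covering graph is also familiar from coding theory [15]. For reversals there is a further obstacle: counting cycles does not determine the distance, because of the *hurdles* of Hannenhalli and Pevzner [12], and $k$ copies may contain $k$ times as many hurdles. Our main step reduces their number to a bound independent of $k$ without losing any cycle.

Section 2 recalls the LP. Section 3 shows how to convert cycles into reversals on periodic words, and Section 4 determines the cost per copy. Section 5 proves the ratio $3/2$, and Section 6 proves the hardness result.

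## 2 SBR and Its LP Relaxations

The *breakpoint graph* $G(\pi)$ of [2] has nodes $0,\dots,n+1$. A *black* edge joins two letters that are neighbors in $\hat\pi$ but not in $\hat\iota$. A *grey* edge joins two letters that are neighbors in $\hat\iota$ but not in $\hat\pi$. There are $b(\pi)$ edges of each color, and no two edges are parallel. We omit the argument $\pi$ when it is clear.

In a bicolored graph, a *closed walk* will always mean one whose edges alternate in color. It may repeat nodes and edges. A multiset of edges is *balanced* if every node meets equally many black and grey edges of it. Every balanced multiset splits into closed walks, and the edge set of $G(\pi)$ is balanced.

A closed walk is *minimal* if it never leaves the same node twice along edges of the same color. Every closed walk splits into one or more minimal ones. The minimal closed walks of $G(\pi)$ are the *surrogate alternating cycles* of [8], and we denote their set by $\mathcal S$. Let $\mu_{e,C}$ be the number of times that $C$ uses the edge $e$, and put
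$$\tilde c(\pi):=\max\Big\{\sum_{C\in\mathcal S}x_C\ :\ \sum_{C\in\mathcal S}\mu_{e,C}\,x_C\le1\text{ for every edge }e,\quad x\ge0\Big\}.\tag{1}$$
Then $\lambda(\pi):=b(\pi)-\tilde c(\pi)$. Allowing all closed walks in (1) does not change its value. Allowing only those without repeated edges gives a value $c^*(\pi)\le\tilde c(\pi)$, and the stronger lower bound $b-c^*$ on $d$.

The next statement follows from Theorems 8, 9 and 11 of [8] and the ellipsoid method [11].

**Theorem 1** *([8]) The value of (1) is unchanged if the edge inequalities are replaced by the $b$ corresponding equations for the black edges, and these equations imply those for the grey edges. An optimal solution with at most $b$ positive variables can be found in polynomial time.*

Every closed walk of $G(\pi)$ traverses black edges at least twice, so $\tilde c\le b/2$. Hence
$$2\le b\le 2\lambda\qquad\text{for }\pi\ne\iota.\tag{2}$$

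A *$k$-decomposition* of a bicolored graph is a multiset of closed walks that uses every edge exactly $k$ times. Let $c_k(\pi)$ be the largest size of a $k$-decomposition of $G(\pi)$.

**Lemma 1** *We have $c_k\le k\tilde c$. If $\pi\neq\iota$, a $k$-decomposition of size at least $k\tilde c-b+1$ can be found in time polynomial in $n$ and $k$.*

**Proof.** For the first claim, give each walk of a $k$-decomposition weight $1/k$. For the second, take $x$ as in Theorem 1 and take $\lfloor kx_C\rfloor$ copies of each $C$. If all the numbers $kx_C$ are integers, this is a $k$-decomposition of size $k\tilde c$. Otherwise we have more than $k\tilde c-b$ walks. The unused copies of edges then form a nonempty balanced multiset, which gives at least one more walk. □

## 3 From Cycles to Reversals on Periodic Words

In this section $u=u_0\cdots u_{N-1}$ and $v=v_0\cdots v_{N-1}$ are words with the same letter counts, where $N\ge2$. Their indices are taken modulo $N$.

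### 3.1 Covers

A *type* is a triple $(i,j,s)$ with $u_i=v_j$ and $s\in\{+,-\}$. A *token* has a type and two *ends*, called *left* and *right*. If $s=+$, the left end is also called *low* and the right end *high*. If $s=-$, the left end is high and the right end is low. A token stands for a letter that starts at position $i$ of a copy of $u$ and finishes at position $j$ of a copy of $v$, turned over if $s=-$.

A *$k$-cover* $X$ consists of $kN$ tokens and two perfect matchings on their ends, such that:

(i) each *black* edge joins the right end of a token with first coordinate $i$ to the left end of a token with first coordinate $i+1$;

(ii) each *grey* edge joins the high end of a token with second coordinate $j$ to the low end of a token with second coordinate $j+1$.

The black edges link the tokens into *black rings*, each of which spells a power of $u$ cyclically. The grey edges link them into *grey rings*, which spell powers of $v$. The cover is *Hamiltonian* if it has one ring of each color.

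The two matchings together split the ends into alternating *cycles*, whose number is denoted by $c(X)$. A cycle is *trivial* if it has only one black edge.

The following lemma is the cycle-counting argument of Bafna and Pevzner [2].

**Lemma 2** *For every $k$ there is a $k$-cover $X$ with $d(u^k,v^k)\ge kN-c(X)$.*

**Proof.** Follow the letter occurrences through a shortest sequence of reversals, and regard each as a token. Its left and right ends are its two sides in the initial word. Its low and high ends are its left and right sides in the final word. Join facing ends of cyclic neighbors in the final word by grey edges, and do the same in the current word by black edges.

Initially this gives a $k$-cover $X$, and finally it gives $kN$ cycles. A reversal either preserves the black edges or replaces two of them by two others on the same four ends. It therefore changes the number of cycles by at most one. □

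### 3.2 Merging the rings

We use two operations on covers.

To *switch* two tokens of the same type is to exchange their right ends, each end keeping its two edges. The result is a $k$-cover with the same cycles. In each color, a switch composes the successor permutation of the rings with a transposition. So if the two tokens lie on different rings of that color, the rings merge. If they lie on the same ring, it splits into two rings, each containing one of the tokens.

To *rewire* two black rings is to choose an edge of each, with the same $i$ in (i), and to exchange their endpoints with first coordinate $i+1$. This merges the two rings, preserves the grey rings, and decreases $c(X)$ by at most one. Grey rings are rewired in the same way.

Rewiring may cost cycles, so we first merge as much as possible by switches. The next lemma is a relative of the classical fact that every even permutation is a product of two full cycles (see [5]).

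**Lemma 3** *Every cover can be changed by switches so that the tokens of any one type meet at most three rings, counting both colors.*

**Proof.** Suppose that the tokens of some type meet at least four rings. We show how to decrease the total number of rings.

If two of these tokens differ in both their black ring and their grey ring, switching them decreases the total by two. Otherwise any two of them share a ring, which forces all of them to share one ring, say a black one. Then three of them, $t,t',t''$, lie on different grey rings.

Switch $t$ and $t'$. This merges two grey rings and splits the black ring, so the total is unchanged. Now $t''$ differs from one of $t,t'$ in both of its rings, and a second switch decreases the total by two. □

### 3.3 Removing the hurdles

Let $X$ be a Hamiltonian $k$-cover with a chosen positive token $t_0$, its *root*, and put $L:=kN$. List the tokens along the black ring as $t_0,\dots,t_{L-1}$. Let $e_p$ be the black edge from $t_p$ to $t_{p+1}$, where $t_L=t_0$.

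Label the tokens $0,\dots,L-1$ along the grey ring, starting at the root. The signed labels of $t_1,\dots,t_{L-1}$ form a signed permutation $\sigma_X$. The ends and edges of $X$ form its breakpoint graph in the sense of [12], with adjacencies kept as trivial cycles. Sorting $\sigma_X$ turns the word read from the root along the black ring into the word read from the root along the grey ring.

Two cycles *cross* if there are black edges $e,e'$ of one and $f,f'$ of the other in the cyclic order $e,f,e',f'$. Equivalently, a grey edge of one crosses a grey edge of the other when these are drawn as chords of the black ring. The *components* are the classes of nontrivial cycles connected by crossings.

The *span* of a component is the interval of $e_0,\dots,e_{L-1}$ from its first black edge to its last. A component is *innermost* if its span contains no edge of another component. It is *unoriented* if each of its grey edges joins a left end to a right end.

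**Theorem 2** *([12]) The signed reversal distance of $\sigma_X$ is $L-c(X)+h+f$, and an optimal sequence can be found in polynomial time. Here $h$ counts the hurdles. These are the unoriented components whose span contains no other unoriented component, together with at most one further unoriented component. Moreover $f\in\{0,1\}$, and $f=1$ only if some unoriented component is not a hurdle.*

A *gap* of a component $K$ is a maximal nonempty cyclic interval of black edges outside $K$. Every cycle $C$ outside $K$ lies in a single gap. Indeed, each cycle of $K$ lies between two cyclically consecutive black edges of $C$, and crossing cycles lie between the same two.

Consequently spans are nested or disjoint. Also, gaps and spans are *closed*, meaning that they contain all black edges of every cycle they meet.

Let $U(X)$ and $I(X)$ be the numbers of unoriented and of innermost components. All hurdles but at most one have pairwise disjoint spans, and every span contains an innermost component. Theorem 2 therefore gives
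$$d(\sigma_X)\le L-c(X)+\min\{U(X),\ I(X)+2\}.\tag{3}$$

For a cyclic interval $e_p,\dots,e_{q-1}$ that omits some black edge, call $t_p,t_q$ its *outer* tokens and $t_{p+1},\dots,t_{q-1}$ its *inner* tokens.

**Lemma 4** *If such an interval is closed, the grey edges of its cycles form a single stretch of the grey ring. This stretch runs from the right end of $t_p$, through all the inner tokens and no others, to the left end of $t_q$.*

**Proof.** The black edges of the interval cover the right end of $t_p$, the left end of $t_q$, and both ends of each inner token. The grey edges match these ends among themselves. They therefore form one stretch from $t_p$ to $t_q$ and possibly some rings of inner tokens. There are no such rings, because the only grey ring contains $t_p$. □

The next lemma is the main step. Its bound does not involve $k$.

**Lemma 5** *Suppose that the black edges of the nontrivial cycles of $X$ join at most $P$ distinct ordered pairs of types. Then switches turn $X$ into a Hamiltonian cover $X'$, with a root of the same type, such that $I(X')\le P$.*

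**Proof.** Suppose that $I(X)>P$. Then there are two innermost components $K,K'$ whose first black edges $e_p,e_q$, with $p<q$, join the same pair of types. Their spans are disjoint and have at least two edges each, so $p+2\le q\le L-2$. Switch $t_p$ with $t_q$, and then $t_{p+1}$ with $t_{q+1}$. We show that the new cover is Hamiltonian and has fewer innermost components.

Along the black ring, the two switches make $e_p$ and $e_q$ trade places. All other black edges keep their places, and the token at each place keeps its type. So there is still one black ring.

Traverse the old grey ring in the direction that leaves $t_p$ by its right end. Since $t_q$ has the same sign, it is also left by its right end. Applying Lemma 4 to the two spans, we meet the four tokens in the cyclic order $t_p,t_{p+1},t_q,t_{q+1}$. The first switch thus splits the grey ring and separates $t_{p+1}$ from $t_{q+1}$. The second switch merges the two parts.

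It remains to count components. The first edge of $K$ has moved beyond its last edge, and the first edge of $K'$ has moved further left. So the cyclic order of the black edges within each old component is unchanged, and each new component is a union of old ones.

A new component containing neither $K$ nor $K'$ is a single old component in its old places. It is innermost now if and only if it was before, since the same places are occupied by nontrivial cycles.

If $K$ and $K'$ now lie in different components, the span of the one containing $K'$ includes place $q$, which is occupied by an edge of $K$. So that component is not innermost. In either case $K$ and $K'$ now account for at most one innermost component, instead of two. Repeating the step proves the lemma. □

## 4 The Cost per Copy

### 4.1 Permutations

Take $u=\hat\pi$, $v=\hat\iota$ and $N=n+2$. Each letter now has two types, one for each sign.

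Let $G^+$ have a black edge for each of the $N$ pairs of cyclic neighbors in $\hat\pi$, and a grey edge for each such pair in $\hat\iota$. It consists of $G(\pi)$ and $N-b$ pairs of parallel black and grey edges, one pair joining $n+1$ to $0$. We call the closed walk formed by such a pair a *digon*. Replacing tokens by their letters maps the cycles of a $k$-cover to a $k$-decomposition of $G^+$.

**Lemma 6** *Every $k$-cover has at most $k(N-b)+c_k$ cycles.*

**Proof.** Among the largest $k$-decompositions of $G^+$, choose one with the most digons. Suppose that some parallel pair forms fewer than $k$ digons. Then a copy of each of its two edges lies in a longer walk. Remove these two copies and make them a digon. What remains of the one or two affected walks is nonempty and balanced, so it splits into at least one closed walk. The new decomposition is no smaller and has more digons, a contradiction.

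Hence there are $k(N-b)$ digons, and the other walks form a $k$-decomposition of $G(\pi)$. □

**Lemma 7** *Let $\pi\neq\iota$. A $k$-decomposition of $G(\pi)$ of size $\ell$ yields a Hamiltonian $k$-cover, with a root of type $(0,0,+)$, that has at least $k(N-b)+\ell-1$ cycles. Its nontrivial cycles map to closed walks of $G(\pi)$. If $k=1$, its cycles are exactly the given walks and the $N-b$ digons.*

**Proof.** Add $k$ copies of each digon. Consider a passage of a walk through a letter $a$. Call it left or right according to the side of $a$ on which its black edge lies in $\hat\pi$, read cyclically. Call it low or high according to whether its grey edge leads to $a-1$ or to $a+1$, modulo $N$.

Each of these four attributes occurs exactly $k$ times at $a$. So there are as many left-low passages as right-high ones, and as many left-high passages as right-low ones. Pair the former into positive tokens and the latter into negative tokens. With the passages as ends, this is a $k$-cover whose cycles are the walks. If $k=1$ it is Hamiltonian, since every ring has at least $N$ tokens.

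In general, the digons between $n+1$ and $0$ supply $k$ left-low passages at $0$. Hence all tokens of the letter $0$ have type $(0,0,+)$. Every ring contains such a token, so Lemma 3 leaves at most three rings in all.

If there are three, two have the same color, and each of these contains a copy of every edge of $G^+$ of that color. Rewire them at two copies of an edge of $G(\pi)$. This loses at most one cycle and does not touch the digons. □

**Theorem 3** *For every permutation $\pi$ and every $k\ge1$,*
$$k\,\lambda(\pi)\ \le\ k\,b(\pi)-c_k(\pi)\ \le\ d_k(\pi)\ \le\ (k+12)\,\lambda(\pi).$$
*In particular, $\lim_{k\to\infty}d_k(\pi)/k=\lambda(\pi)$. A sequence of at most $(k+12)\lambda(\pi)$ reversals turning $\hat\pi^{\,k}$ into $\hat\iota^{\,k}$ can be found in time polynomial in $n$ and $k$.*

**Proof.** We may assume that $\pi\ne\iota$. Lemmas 2, 6 and 1 give
$$d_k\ge kN-k(N-b)-c_k=kb-c_k\ge k\lambda.$$

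For the upper bound, apply Lemma 7 to the decomposition of Lemma 1. The resulting Hamiltonian cover $X$ satisfies
$$kN-c(X)\le kb-(k\tilde c-b+1)+1=k\lambda+b.$$
Each black edge of a nontrivial cycle is a copy of one of the $b$ black edges of $G(\pi)$, and there are four choices for the signs of its tokens. So Lemma 5 applies with $P=4b$, and gives a cover $X'$ with the same cycles.

Read from the root, the two rings of $X'$ spell $\hat\pi^{\,k}$ and $\hat\iota^{\,k}$. By (3) and (2),
$$d_k\le d(\sigma_{X'})\le k\lambda+b+(4b+2)\le k\lambda+6b\le(k+12)\lambda.$$

Each step in Lemmas 3 and 5 decreases a count that is initially $O(kN)$. The whole construction therefore takes polynomial time. □

One consequence is a triangle inequality for the LP value.

**Corollary 1** *The function $(\pi,\tau)\mapsto\lambda(\tau^{-1}\pi)$ is a metric on the permutations of $\{1,\dots,n\}$.*

**Proof.** Renaming the letters in Theorem 3 shows that the function is the limit of the metrics $d(\hat\pi^{\,k},\hat\tau^{\,k})/k$. It is positive for $\pi\ne\tau$ by (2). □

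**Remark 1** *Theorem 3 fails if $\lambda$ is replaced by the stronger bound $b-c^*$. Moreover, for no odd $k$ can the constant 12 be replaced by a number below $1/3$.*

**Proof.** We use the breakpoint graphs $G_m$ from Theorem 12 of [8]. Such a graph consists of a main cycle with a triangle attached at each of $m$ of its nodes. It is shown there that $b=2m+1$, $c^*=1$ and $\tilde c\ge m/2$. Thus $b-c^*=2m$, while the limiting cost per copy is $\lambda\le 3m/2+1$. This proves the first claim.

The $m$ attachment nodes cut the main cycle into $m$ links, and every closed walk uses a link. In a $k$-decomposition, at most $k$ walks use all the links. Any other walk uses each link an even number of times, and hence uses some link at least twice. For odd $k$ this gives $c_k\le k+m(k-1)/2$. Therefore
$$d_k-k\lambda\ge k\tilde c-c_k\ge m/2-k,$$
and the second claim follows as $m\to\infty$. □

### 4.2 Arbitrary words

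When letters repeat within $u$, the LP must also decide which occurrences correspond to each other.

**Theorem 4** *Let $u,v$ be words with the same letter counts. There is a rational number $\lambda(u,v)$, computable in polynomial time, such that $d(u^k,v^k)-k\lambda(u,v)$ is nonnegative and is bounded by a constant depending only on $u$ and $v$.*

**Proof.** We may assume that $N\ge2$. Let $T\le2N^2$ be the number of types. Form a bicolored graph $H$ with two nodes for each type, one for each end, and with every edge that (i) and (ii) allow. Let $\mu_{a,C}$ be the number of passages of a closed walk $C$ through the node $a$.

Take a variable $x_C\ge0$ for each minimal closed walk of $H$, and a variable $y_\theta\ge0$ for each type $\theta$. Let $\gamma$ be the maximum of $\sum_Cx_C$ subject to
$$\sum_\theta y_\theta=N,\qquad \sum_C\mu_{a,C}\,x_C=y_\theta\quad\text{for each type $\theta$ and each end $a$ of $\theta$.}\tag{4}$$
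Put $\lambda(u,v):=N-\gamma$.

The cycles of a $k$-cover $X$ map to closed walks of $H$. Splitting these into minimal ones and dividing by $k$ gives a solution of (4) of value at least $c(X)/k$. So the LP is feasible, and Lemma 2 gives $d(u^k,v^k)\ge k\lambda(u,v)$. The LP is also bounded, so $\gamma$ is rational.

Next let $q$ be a common denominator of an optimal solution, and let $k$ be a multiple of $q$. Take $kx_C$ copies of each $C$. By (4), the passages through the two ends of each type can be paired into tokens. This gives a $k$-cover with $k\gamma$ cycles. After Lemma 3 it has at most $3T$ rings, so at most $3T$ rewirings make it Hamiltonian.

If no token is positive, read the grey ring backwards. This replaces $v$ by its mirror image and makes every token positive. Choose a positive root and apply Lemma 5 with $P=T^2$. By (3), at most $k\lambda(u,v)+3T+T^2+2$ reversals turn a cyclic shift of $u^k$ into a cyclic shift of $v^k$ or of its mirror image. A cyclic shift costs at most three reversals and mirroring costs one, so
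$$d(u^k,v^k)\le k\lambda(u,v)+T^2+3T+9.$$
For general $k$, treat the fewer than $q$ leftover copies separately, at a cost of at most $q\,d(u,v)$.

Finally, (4) has $2T+1$ rows, and $\mu_{a,C}\le2$. By [11], it is solvable in polynomial time provided that, given node weights, we can find a minimal closed walk of weight less than 1 whenever one exists. Minimal closed walks are the simple cycles of the digraph whose vertices are the pairs (node of $H$, color of the next edge). We first search this digraph for a negative cycle. If there is none, a cycle of minimum weight is found by shortest paths. □

## 5 Worst-Case Comparison of the LP Bound and the Reversal Distance

For $k=1$ we can find the best constant in Theorem 3. Call a closed walk of $G(\pi)$ with two black and two grey edges a *square*. Its four nodes are distinct, because $G(\pi)$ has no parallel edges.

Let $F$ be the multigraph whose vertices are the black edges, in which each square joins its two black edges. Define $F'$ in the same way on the grey edges. Christie's approximation algorithm [9] starts from a maximum matching in $F$. The following observation lets us compare that matching with fractional solutions.

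**Lemma 8** *Both $F$ and $F'$ are bipartite.*

**Proof.** Let $\{a,a'\}$ be a black edge of a square, where $a+2\le a'$. The other black edge is $\{a\pm1,a'\pm1\}$, and its smaller endpoint is $a\pm1$. So the parity of the smaller endpoint properly colors $F$. For $F'$, use positions in $\hat\pi$ in place of values. □

The next lemma is essentially Christie's [9]. We give a proof in the present terms.

**Lemma 9** *If $\mathcal M$ is a set of squares no two of which share a black edge, then $d(\pi)\le b-|\mathcal M|/2$.*

**Proof.** We may assume that $\pi\ne\iota$. A node meets at most two black edges, so a grey edge lies in at most two squares of $\mathcal M$. By Lemma 8, $\mathcal M$ forms paths and even cycles in $F'$.

Call a square of $\mathcal M$ *isolated* if it shares no edge with another square of $\mathcal M$. Taking alternate squares along the paths and cycles gives an edge-disjoint set $\mathcal Q\subseteq\mathcal M$ that contains all isolated squares and at least half of the others.

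Extend $\mathcal Q$ to a 1-decomposition, say of size $\ell$, and let $X$ be the cover given by Lemma 7. Its tokens are simply the letters. By (3),
$$d(\pi)\le b-(\ell-U(X)).\tag{5}$$

Let $K$ be an unoriented component all of whose cycles belong to $\mathcal Q$. We first note:

$(*)$ No grey edge of $K$ joins the two outer tokens of a gap of $K$.

Otherwise that edge would close the stretch of Lemma 4 into a grey ring, which would miss the other two nodes of its square.

*The component $K$ has at least two squares.* Suppose that it is a single square with black edges $e_p,e_q$, where $p<q$. Since $K$ is unoriented, the grey edge at the left end of $t_{p+1}$ goes to the right end of $t_q$. This contradicts $(*)$.

*Every square of $K$ is isolated.* Suppose that a square of $K$ shares a grey edge $yy'$ with another square of $\mathcal M$, which has black edges $yz,y'z'$ and second grey edge $zz'$. These two black edges belong to no square of $\mathcal Q$, so they lie in gaps $\Gamma,\Gamma'$ of $K$. The tokens $y$ and $y'$ are outer tokens of $\Gamma$ and $\Gamma'$, respectively.

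Both black edges lie in nontrivial cycles, so both gaps have at least two edges. Hence $z$ is an inner token of $\Gamma$, and $z'$ is an inner token of $\Gamma'$. By Lemma 4, the grey neighbor $z'$ of $z$ meets an edge of $\Gamma$. So $\Gamma=\Gamma'$, and the edge $yy'$ contradicts $(*)$.

Thus, if $K$ has $r$ squares, they are all isolated, and $K$ contributes $r-1\ge r/2$ to $\ell-U(X)$. Any other component either is not unoriented or has a cycle outside $\mathcal Q$, so it contributes at least its number of squares from $\mathcal Q$. Each isolated square therefore accounts for at least $1/2$, and each other square of $\mathcal Q$ for at least 1. Hence $\ell-U(X)\ge|\mathcal M|/2$, and (5) completes the proof. □

**Theorem 5** *For every permutation, $d(\pi)\le\frac32\lambda(\pi)$, and hence $d_k(\pi)\ge\frac23\,k\,d(\pi)$ for all $k$. The constant $3/2$ is best possible.*

**Proof.** Let $x$ be optimal in (1), and let $w$ be its total weight on squares. Summing the constraints of the black edges gives $b\ge2w+3(\tilde c-w)$, that is,
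$$\tfrac32\lambda\ge b-w/2.$$
The weights on the squares form a fractional matching of $F$. Since $F$ is bipartite, it has a matching of size at least $w$. Lemma 9 gives $d\le b-w/2\le\frac32\lambda$. The bound on $d_k$ follows from Theorem 3.

For $\pi=(4\ 5\ 6\ 1\ 2\ 3)$, the graph $G(\pi)$ is a single alternating hexagon, so $b=3$ and $\lambda=2$. By inspection, no reversal decreases $b$, whereas a permutation at distance at most 1 has $b\le2$. Hence $d(\pi)=3$. □

The least constant that can replace 12 in Theorem 3 for all $k$ thus lies between $1/2$ and $12$. We have not determined it.

## 6 A Fixed Number of Copies

We finally show that no single term of the sequence $d_k(\pi)/k$ is as easy to compute as its limit, unless P = NP. For a digraph $D$, let $\nu_k(D)$ be the largest size of a multiset of directed closed walks that uses each arc at most $k$ times.

**Lemma 10** *Given a digraph $D$ with at least one arc, one can construct in polynomial time a permutation $\pi$ and an integer $\beta$ such that, for all $k$,*
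$$k\beta-\nu_k(D)\le d_k(\pi)\le k\beta-\nu_k(D)+1.$$

**Proof.** *Balancing the degrees.* Add one new node, and join it to each unbalanced node by just enough arcs to equalize the in-degree and out-degree there. The new node then has $\Delta$ entering and $\Delta$ leaving arcs, for some $\Delta\ge0$. Delete isolated nodes and call the result $D'$. We have
$$\nu_k(D')=\nu_k(D)+k\Delta.$$
Indeed, at most $k\Delta$ walks can visit the new node. Conversely, take $k$ copies of each arc of $D'$ and remove an optimal family for $D$. The rest splits into simple directed cycles, exactly $k\Delta$ of which visit the new node.

*Reducing the degrees.* Replace each node of in-degree $\delta>2$ by the bubble-sort network on $\delta$ wires, with each comparator regarded as a node. This network is acyclic, and it can connect its inputs to its outputs by arc-disjoint paths according to any permutation.

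The replacement does not increase $\nu_k$, as is seen by contracting the network. It does not decrease $\nu_k$ either. An optimal family uses every arc exactly $k$ times, so its passages through the node form a $k$-regular bipartite multigraph on the entering and leaving arcs. This multigraph splits into $k$ perfect matchings, each of which can be routed through the network. So we may assume that every node of $D'$ has in-degree and out-degree both 1 or both 2.

*Building the breakpoint graph.* Replace each arc $(y,y')$ by a path $y,w_1,\dots,w_5,y'$ through five new nodes, whose six edges are alternately black and grey, starting with black. Call the resulting graph $G$. At an old node, black edges begin arcs and grey edges end them. So the closed walks of $G$ correspond to the directed closed walks of $D'$.

We realize $G$ as a breakpoint graph by pairing nodes, following Caprara [7]. First pair $w_2$ with $w_4$ on every arc. The black edges and the pairs form disjoint paths covering all nodes. The grey edges and the pairs do the same, and the two systems have the same endpoints.

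While there are at least four endpoints, choose one and pair it with another endpoint that ends neither of its two paths. This preserves the stated properties. We finish with two Hamiltonian paths that have the same endpoints, and whose common edges are exactly the pairs. Number the nodes $0,\dots,n+1$ along the grey path, and read $\hat\pi$ along the black path. Then $G(\pi)=G$, and $c_k(\pi)=\nu_k(D)+k\Delta$.

*Computing the distance.* Put $\beta:=b(\pi)-\Delta$. The lower bound now follows from Theorem 3. For the upper bound, let $X$ be the cover obtained from a largest $k$-decomposition by Lemma 7.

Every nontrivial cycle of $X$ follows the path of some arc, and so contains consecutive copies of $w_2w_3$, $w_3w_4$ and $w_4w_5$. The letters $w_3,w_2,w_4,w_5$ are consecutive in $\hat\pi$, in this order or its reverse. Hence the copy of the grey edge $w_3w_4$ joins two right ends or two left ends. Thus $U(X)=0$, and (3) gives $d_k\le kb-c_k+1$. □

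**Theorem 6** *For every fixed $k\ge1$, computing $d_k(\pi)$ is NP-hard.*

**Proof.** Apply Lemma 10 to two disjoint copies of a digraph $D$. Then $k\beta-d_k(\pi)$ equals $2\nu_k(D)$ or $2\nu_k(D)-1$, and so determines $\nu_k(D)$. It therefore suffices to show that computing $\nu_k$ is NP-hard.

We use the hardness of approximating Set Cover within any constant factor [3]. For fixed $k$, given subsets $S_1,\dots,S_m$ of a set $R$ and an integer $g\le m$, it is NP-hard to distinguish instances in which at most $g$ sets cover $R$ from those in which every cover has more than $kg$ sets. From such an instance, build $D$ as follows.

- For each $j$, take a directed path $P_j$ from $\alpha_j$ to $\omega_j$ that contains an arc $a_{jr}$ for each $r\in S_j$. The paths are disjoint. The arcs $a_{jr}$ are node-disjoint and avoid $\alpha_j$ and $\omega_j$.
- For each $r\in R$, add nodes $\alpha_r$ and $\omega_r$. For each arc $a_{jr}$, add an arc from $\alpha_r$ to its tail and an arc from its head to $\omega_r$.
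- Add a *bypass* of $g$ parallel arcs from a new node $o$ to a new node $o'$, and arcs $(\alpha_j,o)$ and $(o',\omega_j)$ for all $j$.
- Add all the *return arcs* $(\omega_j,\alpha_j)$ and $(\omega_r,\alpha_r)$.

Without its return arcs $D$ is acyclic, so $\nu_k(D)\le k(m+|R|)$. Equality holds if and only if $k$ paths can be routed from each $\alpha$ to the corresponding $\omega$ in the acyclic part, with every arc used at most $k$ times in total. There, a path from $\alpha_j$ to $\omega_j$ either is $P_j$ or uses the bypass. A path from $\alpha_r$ to $\omega_r$ uses some arc $a_{jr}$.

Suppose that at most $g$ sets cover $R$. Send the paths of these sets through the bypass, and those of every other set $S_j$ along $P_j$. Send the paths of each $r$ through an arc $a_{jr}$ of a set in the cover. So equality holds.

Conversely, suppose that equality holds. At most $kg$ sets send a path through the bypass. Every other set $S_j$ saturates $P_j$, so no path of an element can use its arcs $a_{jr}$. Hence the sets that use the bypass cover $R$. The value of $\nu_k(D)$ thus distinguishes the two kinds of instances. □
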